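# Limits to the predictive accuracy of hierarchical Bayesian and empirical Bayes models under misspecification

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study how close the posterior mean of the expected loglikelihood can be brought to its maximum over a misspecified model by the choice of prior. For compact convex families of densities, with model and true densities bounded away from zero and infinity, we bound the worst-case regret of every prior above and below by that of a noise-free posterior. For a Hölder ball of densities of smoothness $s$ in $d$ dimensions, and true densities of smoothness $\beta<s$, the best rate over all priors on the model is exactly $n^{-(s+\beta)/(s+\beta+d)}$. The lower bound holds at almost every density of a random wavelet series. It also covers predictive distributions, tempered posteriors and any data-based choice among $\exp\{o(n^{d/(s+\beta+d)})\}$ priors. When $s>d/2$, maximum likelihood attains the faster rate $n^{-2s/(2s+d)}$ under every true distribution, so every prior is polynomially suboptimal. In that case we find how large a power of the likelihood is needed for a posterior to recover the faster rate.

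*Some key words:* Empirical Bayes model; Hierarchical Bayesian model; Minimax rate; Model misspecification; Power posterior; Predictive distribution.

## 1. INTRODUCTION

Following Spiegelhalter et al. (2002), Ando (2007) proposed to judge a Bayesian model by the posterior mean of its expected loglikelihood. His criterion, BPIC, estimates this quantity without assuming that the model is true, and the prior is chosen to maximize the estimate. This leaves a more basic question open. Even if the criterion made no error, how good could the chosen prior be?

When the model is correct, suitable priors attain the minimax rate over the usual smoothness classes (Ghosal et al., 2000; Hoffmann et al., 2015). Under misspecification there are sufficient conditions for a given rate (Kleijn & van der Vaart, 2006; Zhang, 2006; Bhattacharya et al., 2019). There are also examples in which particular priors fail, and the usual remedy is to raise the likelihood to a power below one (Grünwald & Langford, 2007; Grünwald & van Ommen, 2017). These results leave room for the belief that a well-chosen prior always matches the best estimator.

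We show that this belief is false in a standard convex model, a Hölder ball of densities, as soon as the true density is rougher than the model assumes. We find the exact rate of the best prior. When the smoothness of the model exceeds half the dimension, this rate is polynomially slower than that of maximum likelihood. Neither tempering nor selection from a very large list of priors improves it. We also give a condition that characterizes, up to constants, the worst-case regret of any prior on a compact convex model with densities bounded above and below.

The closest earlier results are the following. Cesa-Bianchi & Lugosi (2001) pointed out that weighted averaging over a cover can be suboptimal for individual sequences. Rakhlin et al. (2017) obtained the exponent $s/(s+d)$, the limit of ours as $\beta\to0$, for aggregation over a net in misspecified regression. Castillo (2008) gave lower bounds for particular Gaussian priors. Ryabko (2016) constructed a class of stochastic processes for which every Bayesian mixture has linear regret. To our knowledge, no exact rate over all priors has been given for a misspecified nonparametric model with independent observations.

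## 2. THE POSTERIOR MEAN OF THE EXPECTED LOGLIKELIHOOD

### 2·1. *Preliminaries: hierarchical and empirical Bayes models*

Let $y=(y_1,\dots,y_n)$ be an independent sample from $G$. The model $\mathcal F$ is a family of densities with respect to a probability measure $\mu$. We assume that $0<a\le f\le b<\infty$ for all $f\in\mathcal F$, and that $(f,z)\mapsto f(z)$ is measurable. When $G$ has density $g$ we use the two symbols interchangeably.

A prior is any probability measure $\pi$ on $\mathcal F$, and it may depend on $n$. A hierarchical model gives the prior $\int\pi(\cdot\mid\psi)\,\pi(d\psi)$. An empirical Bayes method uses the data to select one of the priors $\pi(\cdot\mid\psi)$.

For $\alpha>0$, the power posterior and its predictive density are

$$\pi_\alpha(df\mid y)\propto\prod_{i=1}^n f(y_i)^\alpha\,\pi(df),\qquad q(z\mid y)=\int f(z)\,\pi_\alpha(df\mid y).$$

The ordinary posterior has $\alpha=1$, and a tempered posterior has $\alpha<1$.

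Define the regret of a density $f$ and the regret of a prior $\pi$ by

$$\Delta_G(f)=\sup_{f'\in\mathcal F}E_G\log f'-E_G\log f,\qquad R_{n,\alpha}(\pi,G)=E_y\int\Delta_G(f)\,\pi_\alpha(df\mid y).$$

Write $R_n=R_{n,1}$. Thus $R_n$ is the expected shortfall of the target of BPIC from its largest possible value. By Jensen's inequality, $E_y\Delta_G(q)\le R_{n,\alpha}(\pi,G)$, so a lower bound for the predictive density is the stronger statement.

### 2·2. *Theoretical framework and general results*

If the loglikelihood is replaced by its expectation, the posterior at sample size $t$ has regret

$$\Gamma_t(\pi,G)=\frac{\int\Delta_G(f)\,e^{-t\Delta_G(f)}\,\pi(df)}{\int e^{-t\Delta_G(f)}\,\pi(df)}.$$

This involves no data. The first theorem shows that it governs the actual regret.

**THEOREM 1.** *Let $\mathcal F$ be convex and compact in $L^2(\mu)$, and let $\mathcal G\supset\mathcal F$ be a set of densities with values in $[a,b]$. There are $c,C>0$, depending only on $a$ and $b$, such that the following hold.*

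(a) *For every $n$, every prior $\pi$ and every $g\in\mathcal G$,*
$$\Gamma_{8n}(\pi,g)\le16R_n(\pi,g)+18/n.$$

(b) *For every $n$ and every prior $\pi$,*
$$\sup_{g\in\mathcal G}R_n(\pi,g)\le C\Big\{\sup_{g\in\mathcal G}\Gamma_{cn}(\pi,g)+1/n\Big\}.$$

(c) *For every $t>0$, with $\Lambda$ ranging over finitely supported probabilities on $\mathcal G$,*
$$\inf_\pi\sup_{g\in\mathcal G}\Gamma_t(\pi,g)=\sup_\Lambda\inf_{f\in\mathcal F}\frac{\int\Delta_g(f)\,e^{-t\Delta_g(f)}\,\Lambda(dg)}{\int e^{-t\Delta_g(f)}\,\Lambda(dg)}.$$

The proof is in Appendix 1. Part (b) needs no separate entropy, sieve or testing condition. Whenever the quantity in (c) is of order $t^{-\gamma}$ with $0<\gamma\le1$ and $\gamma\ne1$, the best prior has worst-case regret of order $n^{-\gamma}$.

The second theorem needs no convexity. With $u$ and $v$ ranging over all mixtures $\int f^\alpha\,\nu(df)$, where $\nu$ is a probability on $\mathcal F$, put

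$$D_\alpha(G,G')=\sup_{u,v}\ \log\frac{E_G(u/v)}{E_{G'}(u/v)}.$$

**THEOREM 2.** *For every prior, all $G$ and $G'$, and every measurable $A\subset\mathcal F$,*
$$E_G\,\pi_\alpha(A\mid y)\le\exp\{nD_\alpha(G,G')\}\,E_{G'}\,\pi_\alpha(A\mid y).$$

The proof is in Appendix 2. If the model is smooth, $D_\alpha$ is very small for two distributions that differ by rapid oscillation. The posterior then responds weakly to their difference, even when the data distinguish them easily.

Theorem 2 is a distributional counterpart of the differential privacy of posterior sampling (Dimitrakakis et al., 2017). We use it in the manner of the packing arguments of Hardt & Talwar (2010).

## 3. A SIMPLE EXAMPLE

The mechanism is visible in one normal mean. Take the model $N(\theta,1)$ with $|\theta|\le\tau=1/(4n)$, and let the true distribution be $N(m,1)$ with $m=\pm1$. Then $\Delta(\theta)\ge\tau-\tau^2/2-m\theta$.

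For any prior, the derivative of the posterior mean with respect to the sample mean is $n\operatorname{var}(\theta\mid y)\le n\tau^2$. The expected posterior means under $m=1$ and $m=-1$ therefore differ by at most $2n\tau^2$. The average of the two regrets is at least
$$\tau-\tau^2/2-n\tau^2>1/(8n).$$

The maximum likelihood estimator equals the optimal value $m\tau$ except with probability at most $e^{-9n/32}$, so its regret is exponentially small. The data determine the sign, but the likelihood ratio is too small for the posterior to commit to it. A nonparametric model can contain many coefficients in this condition, each costing order $1/n$.

## 4. HIERARCHICAL AND EMPIRICAL BAYES DENSITY ESTIMATION

Fix $0<\beta<s$, and let $\mu$ be Lebesgue measure on the torus $[0,1]^d$. Let $\{1,\psi_{jk}\}$ be a periodized orthonormal Daubechies basis of regularity greater than $s$. Level $j\ge0$ contains $M_j=(2^d-1)2^{jd}$ wavelets. Put
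$$a_j=L2^{-j(s+d/2)},\qquad b_j=L2^{-j(\beta+d/2)}.$$

The model and the class of true densities are the Hölder balls

$$\mathcal F=\Big\{1+\sum_{j,k}f_{jk}\psi_{jk}:|f_{jk}|\le a_j\Big\},\qquad\mathcal G=\Big\{1+\sum_{j,k}g_{jk}\psi_{jk}:|g_{jk}|\le b_j\Big\}.$$

The constant $L>0$ is small enough that all members of $\mathcal G$ take values in $[1/2,3/2]$. Then $\mathcal F\subset\mathcal G$, and $\mathcal F$ is convex and compact in the uniform norm.

For independent symmetric signs $\sigma=(\sigma_{jk})$, define

$$g_\sigma=1+\sum_{j,k}b_j\sigma_{jk}\psi_{jk}\in\mathcal G,\qquad r_n=n^{-(s+\beta)/(s+\beta+d)}.$$

Constants in §§4–5 depend only on $s,\beta,d,L$ and the basis.

**THEOREM 3.** *In this setting there are $c,C>0$ such that the following hold.*

(a) *One hierarchical prior $\pi^\circ$, not depending on $n$, satisfies $\sup_{g\in\mathcal G}R_n(\pi^\circ,g)\le Cr_n$ for all $n$.*

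(b) *For each $n$, fix any $K_n$ pairs, each consisting of a prior on $\mathcal F$ and a power in $(0,1]$, with $\log K_n=o(n^{d/(s+\beta+d)})$. Let $q_{n1},\dots,q_{nK_n}$ be their predictive densities. Then, for almost every $\sigma$ and almost surely under $g_\sigma$,*
$$\min_{1\le i\le K_n}\Delta_{g_\sigma}(q_{ni})\ge cr_n\quad\text{for all sufficiently large }n.$$

(c) *For the ordinary posterior, as $n\to\infty$,*
$$\inf_\pi\sup_{g\in\mathcal G}R_n(\pi,g)\ \asymp\ \inf_\pi\sup_{g\in\mathcal G}E_y\Delta_g(q)\ \asymp\ r_n.$$

The proof is in Appendix 2.

Part (b) bounds the best candidate in the list. It therefore applies to selection by BPIC, DIC, cross-validation, the marginal likelihood or any other rule, however accurate. The true density in (b) does not change with $n$, and it is typical of the random series.

The rate in (c) is the classical rate for smoothness $(s+\beta)/2$. It arises at the level $j$ where $na_jb_j\asymp1$, at which all $M_j\asymp nr_n$ coefficients behave as in §3.

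## 5. COMPARISON WITH MAXIMUM LIKELIHOOD AND HIGHER POWERS

Let $\epsilon_n=n^{-2s/(2s+d)}$, and let $\hat f_n$ maximize the likelihood over $\mathcal F$.

**THEOREM 4.** *In the setting of §4, suppose that $s>d/2$.*

(a) *For every distribution $G$ on the torus, $E_y\Delta_G(\hat f_n)\le C\epsilon_n$. No estimator has a smaller order of worst-case regret, even over $g\in\mathcal F$.*

(b) *Uniformly in $n\ge1$ and $\alpha\ge1$,*
$$\inf_\pi\sup_{g\in\mathcal G}R_{n,\alpha}(\pi,g)\ \asymp\ \epsilon_n+(\alpha n)^{-(s+\beta)/(s+\beta+d)},$$
*and $\pi^\circ$ attains this order.*

The proof is in Appendix 3. Part (a) is of a known type; see Patilea (2001) for maximum likelihood in misspecified convex models. We include its proof because (b) uses the same estimate.

Since $\beta<s$, the ratio $r_n/\epsilon_n$ grows as a power of $n$. For $d=s=1$ and small $\beta$, maximum likelihood has rate $n^{-2/3}$, while the best prior has a rate close to $n^{-1/2}$.

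Together, Theorems 3 and 4 show that some sequence of priors attains $\sup_gR_{n,\alpha_n}=O(\epsilon_n)$ if and only if

$$\alpha_n\gtrsim n^{d(s-\beta)/\{(2s+d)(s+\beta)\}}.$$

## 6. SOME OBSERVATIONS

*Remark* 1. *Scope.* The lower bounds concern priors supported on the specified model, with regret measured against its best member. A prior on a larger model that contains the truth addresses a different problem. We make no claim about contraction in $L^2$ distance, and no comparison with maximum likelihood when $s\le d/2$.

*Remark* 2. *Continuous hyperparameters.* Theorem 3(b) extends to an uncountable family of priors if each member has a density between $1/K_n$ and $K_n$ with respect to one of the listed priors, and is used with that prior's power. Posterior probabilities then increase by a factor of at most $K_n^2$, which the exponential bound (A7) absorbs. Some limit on the family is necessary, since an unrestricted data-dependent prior could be the point mass at $\hat f_n$.

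*Remark* 3. *Direction of the correction.* Tempering protects against overfitting in nonconvex misspecified models (Grünwald & van Ommen, 2017). The failure here is of the opposite kind: the posterior is too diffuse, and a power above one is needed. Such powers have been found useful empirically (Wenzel et al., 2020), although we do not claim that the cause is the same.

## APPENDIX 1

*Proof of Theorem 1*

Let $f^*$ maximize $E_G\log f$ over $\mathcal F$, and write $\Delta=\Delta_G$. Put

$$S(f,f')=\sum_{i=1}^n\Big\{\log\frac{f(y_i)}{f'(y_i)}-E_G\log\frac f{f'}\Big\},\qquad\ell(f)=\sum_{i=1}^n\log\frac{f^*(y_i)}{f(y_i)}=n\Delta(f)-S(f,f^*).$$

We use the variational formula for bounded $h$,
$$\log\int e^h\,d\pi=\max_\nu\Big\{\int h\,d\nu-\mathrm{KL}(\nu,\pi)\Big\},\tag{A1}$$
in which the maximum is attained at $d\nu\propto e^h\,d\pi$.

**LEMMA A1.** *Let $\mathcal F$ be convex, and let $\|\cdot\|$ be the norm of $L^2(G)$. There is $\kappa\ge1$, depending only on $a$ and $b$, such that for $f,f'\in\mathcal F$ and $|\lambda|\le1$,*
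$$E_G(f/f^*)\le1,\qquad\|f-f^*\|^2\le\kappa\Delta(f),\qquad\log E\,e^{\lambda S(f,f')}\le\kappa n\lambda^2\|f-f'\|^2.$$
*If $G$ has a density in $[a,b]$, the same holds with the norm of $L^2(\mu)$. If that density $g$ belongs to $\mathcal F$, then also $\Delta_g(f)\le\kappa\|f-g\|^2$.*

*Proof.* The derivative of $E_G\log\{(1-t)f^*+tf\}$ at $t=0$ is nonpositive, which gives the first inequality. With $x=f/f^*$, it follows that $\Delta(f)\ge E_G(x-1-\log x)$. This gives the second, because $x\in[a/b,b/a]$.

A bounded centred variable $X$ satisfies $Ee^{\lambda X}\le1+C\lambda^2EX^2$, and $|\log f-\log f'|\le|f-f'|/a$. These give the third inequality. The two norms are equivalent when $a\le g\le b$. The last assertion is the chi-squared bound on Kullback–Leibler divergence. □

In the rest of this appendix $\|\cdot\|$ is the norm of $L^2(\mu)$ and $\rho$ is the ordinary posterior. Write $Z_t=\int e^{-t\Delta}\,d\pi$ and $d\pi^t=e^{-t\Delta}\,d\pi/Z_t$. The function $\Gamma_t=-d\log Z_t/dt$ is nonincreasing.

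*Proof of* (a). The argument adapts the prior-mass lower bound used by Castillo (2008). Let $\varepsilon=R_n(\pi,g)+1/n$ and $A=\{\Delta\le8\varepsilon\}$. Since $E\rho(A^c)\le1/8$, we have $\pi(A)>0$. Put $\bar\ell=\int\ell\,d\pi^{4n}$.

Each of the following events has probability at least $3/4$:
$$\rho(A)\ge1/2,\qquad\int_Ae^{-\ell}\,d\pi\le4\pi(A),\qquad\bar\ell\le4n\Gamma_{4n}+4.$$
The first two follow from Markov's inequality and $Ee^{-\ell(f)}\le1$. For the third, $E\bar\ell=n\Gamma_{4n}$ and $Ee^{-\bar\ell}\le1$. Hence the positive part of $\bar\ell$ has mean at most $n\Gamma_{4n}+1$, and Markov's inequality applies.

The three events have a common point. At that point, by (A1),
$$\log\{8\pi(A)\}\ge\log\int e^{-\ell}\,d\pi\ge-\mathrm{KL}(\pi^{4n},\pi)-\bar\ell\ge\log Z_{4n}-4.$$
Also $Z_{8n}\ge\pi(A)e^{-64n\varepsilon}$. Therefore
$$4n\Gamma_{8n}\le\log Z_{4n}-\log Z_{8n}\le4+\log8+64n\varepsilon,$$
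which implies (a). □

*Proof of* (b). Set $\lambda=1/(28\kappa^2)$, $t=n\lambda^2$ and $\varepsilon=\sup_g\Gamma_t(\pi,g)+1/n$. Markov's inequality under $\pi^t$ gives
$$\int e^{-t\Delta_g}\,d\pi\le2\pi(\Delta_g\le2\varepsilon)\qquad(g\in\mathcal G).\tag{A2}$$

We first deduce an entropy bound. Put $\delta^2=2\kappa\varepsilon$. Choose a maximal set $\{f_k\}\subset\mathcal F$ with pairwise distances greater than $2\delta$. It is finite, and the closed balls $B_k$ of radius $\delta$ about its points are disjoint.

Fix the true density $g$, and put
$$d_k=\|f_k-f^*\|,\qquad I=\int\exp(-2t\kappa\|f-f^*\|^2)\,\pi(df).$$
Applying (A2) with $f_k$ in place of $g$, and using Lemma A1,
$$\pi(B_k)\ge\tfrac12\int e^{-t\kappa\|f-f_k\|^2}\,\pi(df)\ge\tfrac12e^{-2t\kappa d_k^2}I.$$
On the other hand, $I\ge\sum_k\pi(B_k)\exp(-4t\kappa d_k^2-4t\kappa\delta^2)$. Hence
$$\sum_ke^{-6t\kappa d_k^2}\le2e^{4t\kappa\delta^2}.\tag{A3}$$

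Next we localize the prior, as in Catoni (2007). By (A1), $\rho$ minimizes $\int\ell\,d\nu+\mathrm{KL}(\nu,\pi)$. Compare it with $\pi$ conditioned on $\{\Delta\le2\varepsilon\}$. Using
$$\mathrm{KL}(\rho,\pi^t)=\mathrm{KL}(\rho,\pi)+t\int\Delta\,d\rho+\log Z_t$$
and (A2), we obtain, with $R=R_n(\pi,g)$,
$$(n-t)R+E\,\mathrm{KL}(\rho,\pi^t)\le E\int S(f,f^*)\,d\rho+2n\varepsilon+\log2.\tag{A4}$$

Let $k(f)$ be the first index with $\|f-f_k\|\le2\delta$, and split
$$S(f,f^*)=S(f,f_{k(f)})+S(f_{k(f)},f^*).$$
For the first term, (A1), Jensen's inequality and Lemma A1 give
$$E\int S(f,f_{k(f)})\,d\rho\le E\,\mathrm{KL}(\rho,\pi^t)+4\kappa n\delta^2.$$

For the second term put $V=\sum_k\exp\{\lambda S(f_k,f^*)-7\kappa n\lambda^2d_k^2\}$. Lemma A1 and (A3) give $E\log V\le\log2+4t\kappa\delta^2$. For every $k$,
$$S(f_k,f^*)\le7\kappa n\lambda d_k^2+\lambda^{-1}\log V.$$
Since $d_{k(f)}^2\le2\kappa\Delta(f)+8\delta^2$ and $14\kappa^2\lambda=1/2$,
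$$E\int S(f_{k(f)},f^*)\,d\rho\le nR/2+C(n\varepsilon+1).$$

Substitute both bounds into (A4). The divergences cancel, and $t\le n/4$, so $R\le C\varepsilon$. This proves (b) with $c=\lambda^2$. □

*Proof of* (c). For real $\gamma$ consider
$$H_\gamma(\pi,\Lambda)=\iint\{\Delta_g(f)-\gamma\}\,e^{-t\Delta_g(f)}\,\pi(df)\,\Lambda(dg).$$
This is bilinear, and it is continuous in $\pi$ on the weakly compact set of priors. The minimax theorem (Sion, 1958) gives $\min_\pi\sup_\Lambda H_\gamma=\sup_\Lambda\min_\pi H_\gamma$.

The left side is nonpositive exactly when some prior has $\sup_g\Gamma_t(\pi,g)\le\gamma$. The right side is nonpositive exactly when the right side of (c) is at most $\gamma$. Taking the infimum over such $\gamma$ proves (c). □

## APPENDIX 2

*Proofs of Theorems 2 and 3*

*Proof of Theorem* 2. We may assume that $\pi(A)>0$. Fix all observations except $y_i$, and let $\rho^-$ be the power posterior based on them. Then
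$$\pi_\alpha(A\mid y)=\rho^-(A)\,\frac{u(y_i)}{v(y_i)},\qquad u=\int f^\alpha\,\rho^-(df\mid A),\quad v=\int f^\alpha\,\rho^-(df).$$
The expectation over $y_i\sim G$ is thus at most $e^{D_\alpha(G,G')}$ times the expectation over $y_i\sim G'$. This holds whatever the laws of the other observations. Replacing the $n$ laws one at a time proves the theorem. □

For a function $u$ on the torus, write $u_{jk}=\int u\psi_{jk}$ and
$$\|u\|_\gamma=\Big|\int u\Big|+\sup_{j,k}2^{j(\gamma+d/2)}|u_{jk}|.$$
We use three standard facts.

(W1) The support of $\psi_{jk}$ has diameter at most $C2^{-j}$. Also $\int|\psi_{jk}|\le C2^{-jd/2}$ and $\|\sum_kc_k\psi_{jk}\|_\infty\le C2^{jd/2}\max_k|c_k|$.

(W2) For $0<\gamma\le s$, $\|\cdot\|_\gamma$ is equivalent to the norm of the Hölder–Zygmund space $B^\gamma_{\infty\infty}$. In particular, it controls the Hölder seminorm of exponent $\min(\gamma,1)/2$.

(W3) For $0<\gamma\le s$, $\|uv\|_\gamma\le C\|u\|_\gamma\|v\|_\gamma$. Composition with a fixed smooth function maps bounded sets of $B^\gamma_{\infty\infty}$ to bounded sets.

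See Giné & Nickl (2016, Ch. 4) for the first two facts and Bahouri et al. (2011, §2.8) for the third. By (W3), $\|1/f\|_s$, $\|\log f\|_s$ and $\|f^\alpha\|_s$ are bounded uniformly over $f\in\mathcal F$ and $0<\alpha\le1$.

**LEMMA A2.** *For $m\ge0$ there are finite sets $\mathcal F_m\subset\mathcal F$ with $\log|\mathcal F_m|\le C2^{md}$ and the following properties. Every $f\in\mathcal F$ is within $C2^{-ms}$ of $\mathcal F_m$ in the uniform norm. For every $g\in\mathcal G$, some $f'\in\mathcal F_m$ has $\Delta_g(f')\le C2^{-m(s+\beta)}$.*

*Proof.* Set the coefficients above level $m$ to zero. At level $j\le m$, allow $2N_j+1$ equally spaced values in $[-a_j,a_j]$, where $N_j=\lceil2^{(m-j)(2s+1)}\rceil$. Then
$$\log|\mathcal F_m|\le C\sum_{j\le m}2^{jd}(m-j+1)\le C2^{md}.$$

Rounding $f$ to $f'\in\mathcal F_m$ changes each coefficient at level $j$ by at most $e_j$, where $e_j=a_j/N_j$ for $j\le m$ and $e_j=a_j$ for $j>m$. Summing geometric series,
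$$\|f-f'\|_\infty\le C\sum_j2^{jd/2}e_j\le C2^{-ms},$$
$$\Big|\int\phi\,(f-f')\Big|\le\|\phi\|_\beta\sum_jM_j2^{-j(\beta+d/2)}e_j\le C\|\phi\|_\beta\,2^{-m(s+\beta)}.$$
Take $f=f^*$. Then $\Delta_g(f')\le\int(g/f')(f^*-f')$, and $\|g/f'\|_\beta\le C$ by (W3). □

For $f\in\mathcal F$, define the agreement of its level-$j$ coefficients with the signs of $g_\sigma$:
$$T_j(f)=\frac1{M_ja_j}\sum_k\sigma_{jk}f_{jk}\in[-1,1].$$
For fixed $f$, Hoeffding's inequality gives
$$\mathrm{pr}_\sigma\{T_j(f)>1/2\}\le e^{-M_j/8}.\tag{A5}$$

Let $g^\circ\in\mathcal G$ be $g_\sigma$ with its level-$j$ terms deleted. It is independent of the level-$j$ signs, and
$$\Big|\int(g_\sigma-g^\circ)\,\phi\Big|\le M_jb_j2^{-j(s+d/2)}\|\phi\|_s\le C\|\phi\|_s\,2^{-j(s+\beta)}.\tag{A6}$$

**LEMMA A3.** *There are $j_0$ and $c_1>0$ such that, for all $j\ge j_0$, all $\sigma$ and all $f\in\mathcal F$, the inequality $T_j(f)\le3/4$ implies $\Delta_{g_\sigma}(f)>c_12^{-j(s+\beta)}$.*

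*Proof.* Write $g=g_\sigma$ and $\phi=1/f\ge2/3$. We first show that, for large $j$,
$$\sigma_{jk}(g\phi)_{jk}\ge b_j/2\quad\text{for all }k.$$

Let $m=\lfloor j^{1/2}\rfloor$. Split $g=g^-+g^+$, where $g^-$ contains the constant and the levels below $j-m$. Then $\|g^-\|_s\le C2^{(j-m)(s-\beta)}$, so (W3) gives
$$|(g^-\phi)_{jk}|\le C2^{-m(s-\beta)}b_j.$$
Also $\|g^+\|_\infty\le C2^{-(j-m)\beta}$. Take $x$ in the support of $\psi_{jk}$, and let $\gamma=\min(s,1)/2$. By (W1) and (W2),
$$|(g^+\phi)_{jk}-\phi(x)\sigma_{jk}b_j|\le C2^{m\beta-j\gamma}b_j.$$
Both errors are $o(b_j)$, uniformly in $\sigma$, $f$ and $k$. This proves the claim.

Now let $w=\sum_k(\sigma_{jk}a_j-f_{jk})\psi_{jk}$. Then $f+w\in\mathcal F$ and $\|w\|_\infty\le C2^{-js}$. Moreover $\sigma_{jk}w_{jk}\ge0$ and $\sum_k\sigma_{jk}w_{jk}=M_ja_j\{1-T_j(f)\}$. Hence
$$\Delta_g(f)\ge\int g\log(1+w\phi)\ge\sum_kw_{jk}(g\phi)_{jk}-C2^{-2js}\ge\tfrac12M_ja_jb_j\{1-T_j(f)\}-C2^{-2js}.$$
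Here $M_ja_jb_j=(2^d-1)L^22^{-j(s+\beta)}$. Since $\beta<s$, the last term is negligible for large $j$. □

*Proof of Theorem* 3. Let $\pi^\circ$ choose $m\ge0$ with probability $2^{-m-1}$, and then choose uniformly from $\mathcal F_m$. Since $\Gamma_t$ is nonincreasing and $Z_0=1$, Lemma A2 gives, for every $m$ and $g\in\mathcal G$,
$$\Gamma_t(\pi^\circ,g)\le-t^{-1}\log Z_t\le C\{2^{-m(s+\beta)}+2^{md}/t\}.$$
Take $t=cn$ and $2^m\asymp n^{1/(s+\beta+d)}$. Theorem 1(b) yields (a).

For (b), let $u$ and $v$ be mixtures of the functions $f^\alpha$ with $\alpha\le1$. They take values in $[1/2,3/2]$ and have bounded norm $\|\cdot\|_s$. Thus $u/v\ge1/3$, and $\|u/v\|_s\le C$ by (W3). It follows from (A6) that
$$D_\alpha(g_\sigma,g^\circ)\le C_02^{-j(s+\beta)}.$$

Let $j$ be the smallest level with $M_j/16\ge C_0n2^{-j(s+\beta)}$. Then $M_j\asymp nr_n$ and $2^{-j(s+\beta)}\asymp r_n$.

Under $g^\circ$, a draw from the posterior is independent of the level-$j$ signs. Theorem 2 and (A5) therefore give, for every prior and every $\alpha\le1$,
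$$E_\sigma E_{g_\sigma}\pi_\alpha(T_j>1/2\mid y)\le e^{M_j/16}\,E_\sigma E_{g^\circ}\pi_\alpha(T_j>1/2\mid y)\le e^{-M_j/16}.\tag{A7}$$

Consequently, with probability at least $1-4K_ne^{-M_j/16}$ over $(\sigma,y)$, all $K_n$ posteriors give mass at most $1/4$ to $\{T_j>1/2\}$. The functional $T_j$ is linear and at most one, so on this event $T_j(q_{ni})\le3/4$ for every $i$. Each $q_{ni}$ lies in $\mathcal F$, and Lemma A3 gives $\min_i\Delta_{g_\sigma}(q_{ni})\ge cr_n$ once $j\ge j_0$.

The exceptional probabilities are summable in $n$, because $\log K_n=o(M_j)$. The Borel–Cantelli lemma and Fubini's theorem prove (b).

With $K_n=1$, the same bound gives $E_\sigma E_y\Delta_{g_\sigma}(q)\ge cr_n/2$ for large $n$, uniformly in the prior. Together with (a) and Jensen's inequality, this proves (c). □

## APPENDIX 3

*Proof of Theorem 4*

**LEMMA A4.** *Let $s>d/2$, and put*
$$W=\sup_{f\in\mathcal F}\{|S(f,f^*)|/n-\Delta_G(f)/2\}\ge0.$$
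*Then $EW\le C\epsilon_n$ for every distribution $G$.*

*Proof.* Put $\delta=\epsilon_n^{1/2}$. By Lemma A2, the uniform entropy of $\mathcal F$ at radius $x\le1$ is at most $Cx^{-d/s}$. Choose a uniform $\delta$-net $\{f_k\}\subset\mathcal F$ of size $N$, with $\log N\le Cn\epsilon_n$.

Use the norm of $L^2(G)$ and take $\lambda=1/(4\kappa^2)$. Lemma A1 gives
$$E\max_k\{|S(f_k,f^*)|-\kappa n\lambda\|f_k-f^*\|^2\}\le\lambda^{-1}\log(2N).$$
If $\|f-f_k\|_\infty\le\delta$, then $\kappa\lambda\|f_k-f^*\|^2\le\Delta_G(f)/2+C\delta^2$.

By Hoeffding's inequality, the process $S(\cdot,f^*)$ has sub-Gaussian increments for the metric $Cn^{1/2}\|\cdot\|_\infty$. Dudley's entropy bound (Giné & Nickl, 2016, §2.3) gives
$$E\sup_{\|f-f'\|_\infty\le\delta}|S(f,f')|\le Cn^{1/2}\int_0^\delta x^{-d/(2s)}\,dx\le Cn\epsilon_n.$$
Adding the bounds proves the lemma. □

By the definition of $W$,
$$\Delta_G(f)/2-W\le\ell(f)/n\le3\Delta_G(f)/2+W\qquad(f\in\mathcal F).\tag{A8}$$

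*Proof of* (a). Since $\ell(\hat f_n)\le0$, (A8) gives $\Delta_G(\hat f_n)\le2W$. The upper bound follows from Lemma A4.

The lower bound is classical. Take the smallest $j$ with $8na_j^2\le1$, and consider the densities $1+a_j\sum_k\sigma_{jk}\psi_{jk}\in\mathcal F$. Neighbouring $n$-sample laws have Kullback–Leibler divergence at most one. Assouad's lemma (Tsybakov, 2009, §2.7) gives a worst-case squared Hellinger risk of order at least $M_ja_j^2\asymp\epsilon_n$. Kullback–Leibler divergence dominates squared Hellinger distance. □

*Proof of* (b). Let $f'\in\mathcal F_m$ be as in Lemma A2. By (A1), under the prior $\pi^\circ$,
$$\alpha\int\ell(f)\,\pi^\circ_\alpha(df\mid y)\le\alpha\ell(f')-\log\pi^\circ(\{f'\}).$$
Taking expectations and using (A8),
$$R_{n,\alpha}(\pi^\circ,g)\le C\{\epsilon_n+2^{-m(s+\beta)}+2^{md}/(\alpha n)\}.$$
The choice $2^m\asymp(\alpha n)^{1/(s+\beta+d)}$ gives the upper bound.

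For the lower bound, fix a prior $\pi$ and a level $j\ge j_0$, and put $r=2^{-j(s+\beta)}$. Applying (A6) to $\phi=\log f$ gives $|\Delta_{g_\sigma}-\Delta_{g^\circ}|\le C_1r$ on $\mathcal F$. Define
$$A_\sigma=\{\Delta_{g_\sigma}\le c_1r\},\qquad B=\{\Delta_{g^\circ}\le(c_1+C_1)r\}.$$
The set $B$ does not depend on the level-$j$ signs, and $A_\sigma\subset B\cap\{T_j>1/2\}$ by Lemma A3. Hence (A5) gives $E_\sigma\pi(A_\sigma\mid B)\le e^{-M_j/8}$, where the conditional probability is taken as zero if $\pi(B)=0$.

Let the data come from $g_\sigma$. On the event $\{W\le r\}$, (A8) gives $\ell\ge-nr$ on $A_\sigma$ and $\ell\le Cnr$ on $B$. Therefore, on this event,
$$\pi_\alpha(A_\sigma\mid y)\le e^{C_2\alpha nr}\,\pi(A_\sigma\mid B).$$

Choose the smallest $j\ge j_0$ with $M_j\ge32$ and $M_j/16\ge C_2\alpha nr$. Then $r\asymp(\alpha n)^{-(s+\beta)/(s+\beta+d)}$. If $r\ge C_3\epsilon_n$ for a sufficiently large $C_3$, Lemma A4 gives $\mathrm{pr}(W>r)\le1/4$. In that case
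$$E_\sigma E_y\pi_\alpha(A_\sigma\mid y)\le1/4+e^{-2}<1/2,$$
so $\sup_gR_{n,\alpha}(\pi,g)\ge c_1r/2$.

In all cases, part (a) applied to the predictive density gives $\sup_gR_{n,\alpha}(\pi,g)\ge c\epsilon_n$. The two bounds together give a constant multiple of $r+\epsilon_n$. □
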